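# Hidden in the Momentum: Conservation Laws beyond Noether's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conservation laws known for momentum training come from symmetries, through Noether's theorem. We determine when this list is complete in two general settings. In Euclidean geometry, we classify the laws of every quadratic reparametrization. This covers two-layer linear and ReLU networks with arbitrary weight sharing, and attention layers. Noether's list is incomplete in exactly two situations, tied to complex numbers and to Clifford algebras. The first occurs in linear convolutional networks. The second yields models with $D$ parameters, no Noether law, and $2D-O(\log^2D)$ independent laws. For separable mirror geometries whose inverse mirror maps are not polynomial, we prove that Noether's list is complete for every analytic model without unused directions, at any depth. Among these geometries, only the Burg entropy can conserve anything.

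## 1. Introduction

A conservation law constrains training whatever the data. Symmetry gives a way to construct such laws, and the harder question is whether it gives all of them.

**Conservation laws of gradient flows.** Linear and ReLU networks preserve balances between adjacent layers (Arora et al., 2018; Du et al., 2018). Marcotte et al. (2023) showed how to count laws with a Lie algebra. Deeper and more recent architectures are treated by Marcotte et al. (2025), Tran et al. (2026) and Yi & You (2026).

**Conservation laws with momentum.** Momentum flows are Lagrangian (Wibisono et al., 2016), so Noether's theorem applies to them (Głuch & Urbanke, 2021; Tanaka & Kunin, 2021). Marcotte et al. (2024) proved that it gives all the laws of two-layer linear networks in Euclidean geometry. For nonnegative matrix factorization (NMF) and input convex neural networks (ICNN) in mirror geometry, their symbolic computations on small instances found no law. Yi & You (2026) proved completeness in Euclidean geometry under two rank conditions, which they verified for transformers. To our knowledge, no momentum law outside Noether's list has been reported, and no general completeness theorem is available for mirror momentum.

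**Jordan algebras and hidden symmetries.** We use the classification of Jordan et al. (1934) and the Tits–Kantor–Koecher construction (Koecher, 1967). Mendes & Radeschi (2020) used the same classification for foliations defined by quadratic polynomials. In that setting, Clifford systems produce foliations that do not come from group actions (Ferus et al., 1981; Radeschi, 2014). Geodesic first integrals not generated by isometries are also studied in geometry (Matveev & Nikolayevsky, 2023).

**Contributions.** We **classify the Euclidean momentum laws of all quadratic reparametrizations** and give a **necessary and sufficient condition for Noether's list to be complete** (Theorem 3.3). We exhibit **explicit laws outside this list** for convolutional and hypercomplex networks (Sections 4.2 and 4.3). We prove a **converse of Noether's theorem for mirror momentum** that needs no structure on the architecture (Theorem 3.5). Finally, we prove the **absence of laws for NMF and ICNN at all widths and depths** (Sections 4.4 and 4.5).

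## 2. Noether Laws and Hidden Laws

### 2.1 Momentum dynamics

The cost is $\mathcal E_Z(\theta)=F_Z(\phi(\theta))$. The function $F_Z$ depends on the data $Z$, and the reparametrization $\phi:\Theta\to\mathbb R^d$ is defined on a connected open set $\Theta\subseteq\mathbb R^D$. The flow is
$$\ddot\theta+\tau(t)\dot\theta=-M\nabla\mathcal E_Z(\theta).$$
In each geometry we replace the velocity by a momentum variable $p$.

**Euclidean geometry.** Here $M=\mathrm{Id}$ and $\tau$ is any smooth function. With $\rho(t)=\exp(-\int^t\tau)$ and $p=\dot\theta/\rho$,
$$\dot\theta=\rho p,\qquad \dot p=-\nabla\mathcal E_Z(\theta)/\rho .$$
We set $\mathcal D=p\cdot\partial_\theta$ and $\chi_0=\partial_t+\rho\,\mathcal D$.

**Mirror geometry.** Here $\tau>0$ is constant, $z=\dot\theta+\tau\theta$, and $M=\mathrm{diag}(1/\psi_i''(z_i))$. Each potential $\psi_i$ is analytic on an interval, with $\psi_i''>0$. Let $p_i=\psi_i'(z_i)$, and let $\zeta_i$ be the inverse of $\psi_i'$. Then
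$$\dot\theta=\zeta(p)-\tau\theta,\qquad \dot p=-\nabla\mathcal E_Z(\theta).$$
We set $\mathcal D=(\zeta(p)-\tau\theta)\cdot\partial_\theta$ and $\chi_0=\partial_t+\mathcal D$.

### 2.2 Main examples

**Models.** We call $\phi$ *quadratic* if its components are polynomials of degree at most two. Examples are $UV^\top$ for two-layer linear networks, $(u_jv_j^\top)_j$ for two-layer ReLU networks, and $(Q^\top K,V^\top O)$ for attention. Biases, masks and shared weights keep $\phi$ quadratic. For a general analytic network, one can take as $\phi$ the outputs on any fixed list of inputs. An *unused direction* is a constant vector $e\ne0$ with $e\cdot\nabla\phi_j\equiv0$ for all $j$.

**Potentials.** The Shannon entropy $z\log z-z$ gives $\zeta(p)=e^p$. The hyperbolic entropy gives $\sinh p$. The Burg entropy $-\log z$ gives $-1/p$.

### 2.3 Conservation laws

The next definition is Definition 2.17 of Marcotte et al. (2024), written in the variables $(t,\theta,p)$.

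**Definition 2.1.** A $C^1$ function $h$ on an open set of states is a *conservation law* of $\phi$ if $\chi_0h=0$ and $\nabla\phi_j\cdot\partial_ph=0$ for all $j$. The *number of laws* is the largest number of laws with independent differentials near a generic state.

"Generic" means belonging to a suitable dense open set. Noether's theorem, applied to a transformation of the parameters, always produces a quantity that is affine in $p$. This remains true for time-dependent transformations and for invariance up to a total derivative.

**Definition 2.2.** A *Noether law* is a law of the form $\langle\Delta(t,\theta),p\rangle+c(t,\theta)$. A law is *hidden* if there is a nonempty open set on which it is nowhere locally a $C^1$ function of Noether laws.

Our proofs study the functions that commute with a given law for the Poisson bracket
$$\{F,G\}=\partial_\theta F\cdot\partial_pG-\partial_pF\cdot\partial_\theta G.$$

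**Lemma 2.3.** *Let $h$ be a law, and let $\mathcal P$ be the set of smooth functions $F(\theta,p)$ with $\{F,h\}=0$. Then $\mathcal P$ contains every $\phi_j$. It is stable under smooth functions of its elements, under Poisson brackets, and under $\mathcal D$.*

See Appendix A for a proof.

## 3. Finding All Conservation Laws

### 3.1 Euclidean geometry

A *Jordan algebra* will mean a linear space $\mathcal J$ of real symmetric matrices stable under $S\circ S'=SS'+S'S$. It determines a Lie algebra of linear vector fields in $(\theta,p)$:
$$\mathfrak g(\mathcal J)=\left\{\begin{pmatrix}A&S'\\S&-A^\top\end{pmatrix}:\ S,S'\in\mathcal J,\ A\in\mathcal J+[\mathcal J,\mathcal J]\right\}.$$

**Proposition 3.1 (Reduction to blocks).** *Let $\phi$ be quadratic. After a translation of the origin, there is an orthogonal decomposition*
$$\mathbb R^D=R_{\rm lin}\oplus R_0\oplus R_1\oplus\dots\oplus R_s,$$
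*with simple Jordan algebras $\mathcal J_k\ni\mathrm{Id}$ on $R_k$ for $k\geq1$, such that the laws of $\phi$ are locally exactly the $C^1$ functions of*
$$p_0,\qquad \theta_0-\Big(\int^t\rho\Big)p_0,\qquad(\theta_k,p_k)_{1\le k\le s}$$
*that are annihilated by every $\mathfrak g(\mathcal J_k)$.*

The proof is in Appendix B. The space $R_0$ consists of the unused directions. If $\phi$ is homogeneous of degree two and has no unused direction, then $R_{\rm lin}=R_0=0$, and the $\mathcal J_k$ are the simple factors of the Jordan algebra generated by the Hessians $\nabla^2\phi_j$.

We call $(R_k,\mathcal J_k)$ a *block*. The possible blocks are classical (Jordan et al., 1934; Jacobson, 1968; see Jensen, 1988, and Mendes & Radeschi, 2020, for the matrix form).

**Fact 3.2.** *Up to isometry, every block is of one of the following kinds.*

- *A **matrix block**: the Hermitian $n\times n$ matrices over $\mathbb K$, acting on the left of $\mathbb K^{n\times r}$. Here $\mathbb K=\mathbb R$ and $n\ge1$, or $\mathbb K\in\{\mathbb C,\mathbb H\}$ and $n\ge2$.*
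- *A **Clifford block**: $\mathrm{span}(\mathrm{Id},P_1,\dots,P_m)$ on $\mathbb R^N$, where $m\geq4$ and the $P_i$ are anticommuting symmetric involutions. We exclude $m=5$ with $P_1\cdots P_5=\pm\mathrm{Id}$, which is the matrix block with $\mathbb K=\mathbb H$ and $n=2$.*

In a matrix block, put
$$Y=\begin{pmatrix}\theta\\p\end{pmatrix}\in\mathbb K^{2n\times r},\qquad \mu=\theta^*p-p^*\theta,\qquad k=\min(r,2n).$$
In a Clifford block, put $P_0=\mathrm{Id}$ and
$$Q=\sum_{i=0}^m\Big(\langle P_i\theta,\theta\rangle\langle P_ip,p\rangle-\langle P_i\theta,p\rangle^2\Big)+\sum_{1\le i<j\le m}\langle P_iP_j\theta,p\rangle^2. \tag{1}$$

**Theorem 3.3 (Classification).** *A quadratic reparametrization has a hidden law if and only if it has a complex block with $r\ge2n$ or a Clifford block with $N>8$. Its number of laws is $2\dim R_0$ plus the following contribution from each block.*

| Block | Number of laws | Hidden law |
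|---|---|---|
| Real | $k(2r-k-1)/2$ | none |
| Complex, $r<2n$ | $r^2$ | none |
| Complex, $r\ge2n$ | $4n(r-n)+1$ | phase of a $2n\times2n$ minor of $Y$ |
| Quaternionic | $k(4r-2k+1)$ | none |
| Clifford, $N=8$ | $3$ | none |
| Clifford, $N>8$ | at least $2N-\binom{m+3}{2}$, with equality if $N>4(m+1)$ | $Q$ |

*In a matrix block, near a generic state, every law is a function of $\mu$ and, in the third row, of one such phase.*

See Appendix C for a proof. Only finitely many Clifford blocks fail the condition $N>4(m+1)$, because $N\ge2^{\lfloor m/2\rfloor}$.

### 3.2 Mirror geometry

In mirror geometry we can treat general models, because the potential restricts the possible laws.

**Definition 3.4.** A coordinate $i$ is *logarithmic* if $\psi_i(z)=-\gamma_i\log|z-\tau\theta_i^\circ|$ up to an affine function, for constants $\gamma_i>0$ and $\theta_i^\circ$. Let $\mathcal K$ be the space of vectors $\kappa$, supported on the logarithmic coordinates, such that
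$$\sum_i\kappa_i(\theta_i-\theta_i^\circ)\,\partial_i\phi\equiv0.$$

Thus $\mathcal K$ describes the rescaling symmetries that involve only coordinates trained with a Burg entropy.

**Theorem 3.5 (Converse of Noether's theorem).** *Let $\phi$ be analytic with no unused direction, and assume that no $\zeta_i$ is a polynomial. Near every state, the laws of $\phi$ are exactly the $C^1$ functions of the Noether laws*
$$N_\kappa=e^{\tau t}\sum_i\kappa_i\gamma_i\,\frac{\dot\theta_i}{\dot\theta_i+\tau(\theta_i-\theta_i^\circ)},\qquad\kappa\in\mathcal K. \tag{2}$$
*The number of laws is $\dim\mathcal K$. If no coordinate is logarithmic, every law is locally constant.*

The proof is in Appendix D. The theorem allows $d=1$, so it applies even to one output of a network on one input, provided that this function has no unused direction.

That hypothesis is needed. For $\phi=\theta_1+\theta_2$ with the Shannon entropy, both $z_1/z_2$ and $e^{\tau t}(z_2\theta_1-z_1\theta_2)/(z_1+z_2)$ are laws.

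## 4. Consequences for Neural Networks

The statements of this section are proved in Appendix E.

### 4.1 PCA and matrix completion

Let $U\in\mathbb R^{n_{\rm out}\times r}$, $V\in\mathbb R^{n_{\rm in}\times r}$ and $n=n_{\rm in}+n_{\rm out}$.

**Corollary 4.1.** *Let $\phi$ list the entries of $UV^\top$ indexed by the edges of a connected bipartite graph on all $n$ rows of $U$ and $V$. There is no hidden law. If $n\ge3$, there are $k(2r-k-1)/2$ laws, where $k=\min(r,2n)$. If $n=2$ and $r\ge2$, there are $4r-6$.*

For the complete bipartite graph, these are the counts in Theorem 4.3 of Marcotte et al. (2024).

### 4.2 CNN: linear convolutional networks

Consider two linear layers of circular convolutions with filters of full length $L$. There are $n_{\rm in}$ input channels, $r$ hidden channels and $n_{\rm out}$ output channels, with $n=n_{\rm in}+n_{\rm out}\ge3$. Write the transfer matrix at frequency $\omega$ as $U_\omega V_\omega^*$, and stack $\theta_\omega=(U_\omega;V_\omega)\in\mathbb C^{n\times r}$.

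**Corollary 4.2.** *If $r<2n$, there is no hidden law. If $r\ge2n$, every $2n\times2n$ minor of*
$$\begin{pmatrix}\theta_\omega\\ e^{\int^t\tau}\,\dot\theta_\omega\end{pmatrix}$$
*is conserved, and its phase is hidden for $0<\omega<L/2$. One phase for each such frequency, together with the Noether laws, gives a complete list at generic states.*

*Moreover, if $r\ge n$ and training starts at rest, every $n\times n$ minor of $\theta_\omega$ remains a real multiple of its initial value.*

The last statement involves only the weights, so it constrains the trained network under any momentum schedule.

### 4.3 Hypercomplex networks

**Corollary 4.3.** *Let $\phi(u,v)=\sum_{j=1}^ru_jv_j$.*

1. *With quaternionic weights, hidden laws exist if and only if $r\ge2$. For $r\ge4$ there are $16r-21$ laws, of which the Noether laws account for $16r-28$.*
2. *With octonionic weights, (1) is a hidden law for every $r\ge1$.*

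*Furthermore, for every $q\geq2$ there is a bilinear model with $D=16^q$ parameters whose Noether laws are all locally constant and which has exactly $2D-(4q+1)(8q+3)$ laws.*

No model has more than $2D$ laws. Noether's theorem can therefore miss a nearly maximal family.

### 4.4 NMF: linear networks with mirror geometry

**Corollary 4.4.** *With the Shannon entropy, $\phi=U_1\cdots U_q$ has only locally constant laws, at all widths and depths. With the Burg entropy, $\phi=UV^\top$ has exactly $r$ laws:*
$$e^{\tau t}\Big(\sum_i\frac{\dot U_{ij}}{\dot U_{ij}+\tau U_{ij}}-\sum_l\frac{\dot V_{lj}}{\dot V_{lj}+\tau V_{lj}}\Big),\qquad1\le j\le r.$$

The loss of conservation observed for NMF by Marcotte et al. (2024) is thus caused by the choice of potential.

### 4.5 ICNN: mixed geometries

An ICNN (Amos et al., 2017) has ReLU layers $x_{l+1}=\sigma(U_lx_l+V_lx+b_l)$, where $x$ is the input and the first layer has no $U$ term. The matrices $U_l$ use the Shannon entropy, and the other parameters use $\psi_i(z)=z^2/2$. Let $\phi$ list the products of parameters along paths to the output.

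**Corollary 4.5.** *At all widths and depths, every law of this $\phi$ is locally constant.*

## Conclusion

We have decided when Noether's list is complete for all quadratic models in Euclidean geometry, and proved its completeness for general models in the mirror geometries of Theorem 3.5. We do not classify Euclidean models of degree three or more, non-separable potentials, or polynomial inverse mirror maps of degree at least two. A deep Euclidean model inherits the laws of any group of parameters that enters it only through a quadratic map. Whether all hidden laws arise in this way is an open question.

## References

- Amos, B., Xu, L., Kolter, J. Z. (2017). Input convex neural networks. *ICML*.
- Andreev, E. M., Vinberg, E. B., Elashvili, A. G. (1967). Orbits of greatest dimension in semi-simple linear Lie groups. *Funct. Anal. Appl.* 1.
- Arora, S., Cohen, N., Hazan, E. (2018). On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*.
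- Du, S. S., Hu, W., Lee, J. D. (2018). Algorithmic regularization in learning deep homogeneous models. *NeurIPS*.
- Ferus, D., Karcher, H., Münzner, H.-F. (1981). Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.* 177.
- Głuch, G., Urbanke, R. (2021). Noether: the more things change, the more stay the same. arXiv:2104.05508.
- Howe, R. (1989). Remarks on classical invariant theory. *Trans. AMS* 313.
- Jacobson, N. (1968). *Structure and Representations of Jordan Algebras*. AMS.
- Jensen, S. T. (1988). Covariance hypotheses which are linear in both the covariance and the inverse covariance. *Ann. Statist.* 16.
- Jordan, P., von Neumann, J., Wigner, E. (1934). On an algebraic generalization of the quantum mechanical formalism. *Ann. of Math.* 35.
- Koecher, M. (1967). Imbedding of Jordan algebras into Lie algebras I. *Amer. J. Math.* 89.
- Marcotte, S., Gribonval, R., Peyré, G. (2023). Abide by the law and follow the flow: conservation laws for gradient flows. *NeurIPS*.
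- Marcotte, S., Gribonval, R., Peyré, G. (2024). Keep the momentum: conservation laws beyond Euclidean gradient flows. *ICML*. arXiv:2405.12888.
- Marcotte, S., Peyré, G., Gribonval, R. (2025). Intrinsic training dynamics of deep neural networks. arXiv:2508.07370.
- Matveev, V. S., Nikolayevsky, Y. (2023). Quadratic Killing tensors on symmetric spaces which are not generated by Killing vector fields. arXiv:2312.16518.
- Mendes, R., Radeschi, M. (2020). Singular Riemannian foliations and their quadratic basic polynomials. *Transform. Groups* 25.
- Radeschi, M. (2014). Clifford algebras and new singular Riemannian foliations in spheres. *GAFA* 24.
- Tanaka, H., Kunin, D. (2021). Noether's learning dynamics. *NeurIPS*.
- Tran, V.-H., et al. (2026). Conservation laws for modern neural architectures. arXiv:2606.17816.
- Wibisono, A., Wilson, A. C., Jordan, M. I. (2016). A variational perspective on accelerated methods in optimization. *PNAS* 113.
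- Yi, J., You, L. (2026). Lost in discretization: which conservation laws survive gradient steps? arXiv:2612.47272.

## A. Proof of Lemma 2.3

Put $X_F=\partial_pF\cdot\partial_\theta-\partial_\theta F\cdot\partial_p$. Then $F\in\mathcal P$ means $X_Fh=0$. Definition 2.1 gives $\phi_j\in\mathcal P$, and the chain rule gives stability under smooth functions.

If two smooth vector fields annihilate a $C^1$ function, so does their Lie bracket. Indeed, this holds in the sense of distributions, and the resulting function is continuous. The remaining claims follow from
$$[X_G,X_F]=X_{\{F,G\}},\qquad [\chi_0,X_F]=\begin{cases}\rho\,X_{\mathcal DF}&\text{(Euclidean)},\\ X_{\mathcal DF}+\tau X_F&\text{(mirror)}.\end{cases}$$
∎

## B. Proof of Proposition 3.1

The space $\mathfrak g(\mathcal J)$ is a Lie algebra because
$$2SS'=S\circ S'+[S,S'],\qquad [[S,S'],S'']=S\circ(S'\circ S'')-S'\circ(S\circ S'').$$

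**The decomposition.** Let $\mathcal Q$ be the smallest linear space that contains the constants and the $\phi_j$ and is stable under $\Gamma(f,g)=\langle\nabla f,\nabla g\rangle$. Its elements have degree at most two. Their Hessians form the Jordan algebra $\mathcal J$ generated by the $\nabla^2\phi_j$. The space
$$R_{\rm lin}=\{b:\langle b,\cdot\rangle\in\mathcal Q\}$$
is stable under $\mathcal J$, as one sees from $\Gamma(f,\langle b,\cdot\rangle)$.

Let $(S_a)$ be a basis of $\mathcal J$, and let $e$ be the orthogonal projector on the range of $\sum_aS_a^2$. It is a polynomial in this matrix without constant term. Hence $e\in\mathcal J$, and $eS=S$ for all $S\in\mathcal J$.

Choose $f_e\in\mathcal Q$ with Hessian $e$. Translate the origin so that the linear part of $f_e$ lies in $\ker e$. Then $\Gamma(f_e,f_e)=|e\theta|^2+\text{const}$, so $|e\theta|^2\in\mathcal Q$. For $f=\frac12\langle S\theta,\theta\rangle+\langle b,\theta\rangle\in\mathcal Q$,
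$$2f-\Gamma\big(f,\tfrac12|e\theta|^2\big)=\langle(2-e)b,\theta\rangle .$$
Since $(2-e)^{-1}=(1+e)/2$ preserves $R_{\rm lin}$, we get $b\in R_{\rm lin}$. Thus $\mathcal Q$ contains the linear and quadratic parts of its elements separately.

Put $R_0=R_{\rm lin}^\perp\cap\ker e$ and $R=R_{\rm lin}^\perp\cap\operatorname{range}e$. The restriction of $\mathcal J$ to $R$ contains the identity. It is a direct sum of simple ideals $\mathcal J_k$ (Jordan et al., 1934), whose units are the projectors of an orthogonal decomposition $R=\bigoplus_{k\ge1} R_k$.

**The laws.** Let $h$ be a law. Since $\Gamma(f,g)=\{f,\mathcal Dg\}$, Lemma 2.3 gives $\mathcal Q\subseteq\mathcal P$. For $b\in R_{\rm lin}$, both $\langle b,\theta\rangle$ and $\langle b,p\rangle$ lie in $\mathcal P$. Hence $h$ is locally independent of the variables of $R_{\rm lin}$.

Applying $\mathcal D$ and brackets also shows that $\mathcal P$ contains
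$$\langle S\theta,\theta\rangle,\quad\langle S\theta,p\rangle,\quad\langle Sp,p\rangle,\quad\langle[S,S']\theta,p\rangle\qquad(S,S'\in\mathcal J).$$
So every $\mathfrak g(\mathcal J_k)$ annihilates $h$. This algebra contains $p_k\cdot\partial_{\theta_k}$, and $\chi_0h=0$ reduces to $(\partial_t+\rho\,p_0\cdot\partial_{\theta_0})h=0$. This gives the stated form. Conversely, any function of that form satisfies Definition 2.1. ∎

## C. Proof of Theorem 3.3

By Proposition 3.1 and the Frobenius theorem, a block contributes the codimension of the generic orbit of $\mathfrak g=\mathfrak g(\mathcal J)$. We work in one block and drop its index.

### C.1 Noether laws

Take a Noether law and freeze time and the variables outside the block. What remains is a $\mathfrak g$-invariant function $\langle\Delta(\theta),p\rangle+c(\theta)$.

Invariance under $p\cdot\partial_\theta$ makes $c$ locally constant and $\partial\Delta$ skew-symmetric. Thus $\Delta$ is a Euclidean Killing field, locally $\Delta=A\theta+b$ with $A$ skew. Invariance under $S\theta\cdot\partial_p$ gives $\langle A\theta+b,S\theta\rangle=0$ for all $S\in\mathcal J$. Hence $b=0$ and $A$ commutes with $\mathcal J$. Conversely, each such $A$ gives a Noether law $\langle A\theta,p\rangle$. We call these functions the *charges* of the block.

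This gives two tests.

- If, in every block, the generic tangent space to the orbit is the common kernel of the differentials of the charges, there is no hidden law.
- If a polynomial vector field on one block annihilates its charges but not some polynomial $\mathfrak g$-invariant, that invariant is a hidden law.

### C.2 Matrix blocks

This computation is an infinitesimal form of the classical dual pairs (Howe, 1989).

The Hermitian matrices generate $\mathbb K^{n\times n}$ as a real associative algebra. So the maps $A$ of C.1 are $\theta\mapsto\theta B$ with $B\in\mathbb K^{r\times r}$ skew-Hermitian, and the charges are the real linear functions of
$$\mu=Y^*\Omega Y,\qquad\Omega=\begin{pmatrix}0&\mathrm{Id}\\-\mathrm{Id}&0\end{pmatrix}.$$

Assume that $Y$ has full rank $k$. The charge of $B$ has zero differential exactly when $YB=0$. Hence $\mathrm d\mu$ has rank $u(r)-u(r-k)$, where $u(r)$ is the dimension of the skew-Hermitian $r\times r$ matrices. Over $\mathbb R,\mathbb C,\mathbb H$, we have $u(r)=r(r-1)/2,\ r^2,\ r(2r+1)$. The ranks are therefore
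$$k(2r-k-1)/2,\qquad k(2r-k),\qquad k(4r-2k+1). \tag{3}$$

Let $\mathfrak g^+=\{X\in\mathbb K^{2n\times2n}:\Omega X\text{ is Hermitian}\}$. We claim that
$$\ker\mathrm d\mu=\mathfrak g^+Y. \tag{4}$$
A tangent vector $\Omega^{-1}W$ lies in the kernel exactly when $Y^*W$ is Hermitian. This holds if $W=HY$ with $H$ Hermitian. Conversely, suppose that $Y^*W$ is Hermitian, and let $T$ be a one-sided inverse of $Y$. Take
$$H=\begin{cases}WT+T^*W^*-T^*Y^*WT&\text{if }TY=\mathrm{Id},\\ T^*Y^*WT&\text{if }YT=\mathrm{Id}.\end{cases}$$
In both cases $H$ is Hermitian and $HY=W$. This proves (4).

We now compare $\mathfrak g$ with $\mathfrak g^+$. For $i\neq j$, put $H_{ij}(a)=aE_{ij}+\bar aE_{ji}$. The commutators $[E_{ii},H_{ij}(a)]$ span the off-diagonal skew-Hermitian matrices, and
$$[H_{ij}(a),H_{ij}(b)]=(a\bar b-b\bar a)E_{ii}+(\bar ab-\bar ba)E_{jj}.$$
The choice $(a,b)=(\mathbf i,1)$ gives $2\mathbf i(E_{ii}-E_{jj})$. Over $\mathbb H$, the choice $(\mathbf j,\mathbf k)$ gives $-2\mathbf i(E_{ii}+E_{jj})$, and the other imaginary units are obtained likewise.

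Thus $[\mathcal J,\mathcal J]$ consists of all skew-Hermitian matrices over $\mathbb R$ and $\mathbb H$, and of the traceless ones over $\mathbb C$. Over $\mathbb R$ and $\mathbb H$ we get $\mathfrak g=\mathfrak g^+$, and (3) and (4) give the result.

Over $\mathbb C$, the algebra $\mathfrak g$ is the hyperplane of traceless elements of $\mathfrak g^+$.

*Case $r<2n$.* For generic $Y$ there is a vector $w$ with $w^*Y=0$ and $w^*\Omega w\ne0$. The element $\Omega^{-1}ww^*\in\mathfrak g^+$ kills $Y$ and has nonzero trace. Hence $\mathfrak gY=\mathfrak g^+Y$, and we conclude as before.

*Case $r\ge2n$.* The map $X\mapsto XY$ is injective, so $\mathfrak gY$ has codimension one in $\ker\mathrm d\mu$. Every maximal minor of $Y$ is invariant under the traceless algebra $\mathfrak g$. The field $Y\mapsto\mathbf iY$ preserves $\mu$ and changes the phase of each nonzero maximal minor. That phase is therefore hidden, and it completes the list.

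### C.3 Clifford blocks

**The count.** The $m+2$ matrices
$$\begin{pmatrix}P_i&0\\0&-P_i\end{pmatrix}\ (1\le i\le m),\qquad\begin{pmatrix}0&\mathrm{Id}\\\mathrm{Id}&0\end{pmatrix},\qquad\begin{pmatrix}0&\mathrm{Id}\\-\mathrm{Id}&0\end{pmatrix}$$
anticommute and square to $\pm\mathrm{Id}$. Together with their products in distinct pairs, they span $\mathfrak g$. So the complexification of $\mathfrak g$ is the simple algebra $\mathfrak{so}(m+3,\mathbb C)$, of dimension $\binom{m+3}2$. This gives the lower bound.

For equality we use the following theorem of Andreev et al. (1967). *If a complex simple Lie algebra acts on $V$ with $\operatorname{tr}_V(X^2)=\iota\operatorname{tr}((\operatorname{ad}X)^2)$ and $\iota>1$, then a generic vector has zero stabilizer.* Evaluating at $X=\mathrm{diag}(\mathrm{Id},-\mathrm{Id})$ gives $\iota=2N/(8(m+1))$. Real vectors are Zariski dense in the complexification, so equality holds when $N>4(m+1)$.

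**Conservation of $Q$.** For $0\le i\le m$, write
$$a_i=\langle P_i\theta,\theta\rangle,\qquad b_i=\langle P_ip,p\rangle,\qquad c_i=\langle P_i\theta,p\rangle.$$
For distinct $i,j\ge1$, write $\ell_{ij}=\langle P_iP_j\theta,p\rangle=-\ell_{ji}$. The field $p\cdot\partial_\theta$ annihilates each $a_ib_i-c_i^2$ and each $\ell_{ij}$.

Fix $l\ge1$. For $i\notin\{0,l\}$, the field $P_l\theta\cdot\partial_p$ acts by
$$b_0\mapsto2c_l,\quad b_l\mapsto2c_0,\quad b_i\mapsto2\ell_{il},\quad c_0\mapsto a_l,\quad c_l\mapsto a_0,\quad\ell_{li}\mapsto a_i.$$
It annihilates the other quantities, because products of two or three distinct $P_j$ are skew. Its value on $Q$ is
$$2a_0c_l+2a_lc_0-2c_0a_l-2c_la_0+2\sum_{i\ne0,l}a_i(\ell_{il}+\ell_{li})=0.$$
Thus $Q$ is a law of $(a_1,\dots,a_m)$. By Proposition 3.1 it is $\mathfrak g$-invariant.

**When $Q$ is hidden.** Let $W=P_1\cdots P_{\min(m,5)}$. It is a symmetric involution that commutes with every $A$ of C.1. Hence $W\theta\cdot\partial_p$ annihilates all charges. If this field annihilated $Q$, we would have $Q(\theta,W\theta)=Q(\theta,0)=0$ for all $\theta$. It suffices to contradict this identity.

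*Case $m\ge5$.* We have $W\ne\pm\mathrm{Id}$. For $m=5$ this is part of the definition, and for $m\geq 6$ the matrix $P_6$ anticommutes with $W$.

Both eigenspaces of $W$ are stable under $P_1,\dots,P_5$, and $P_2$ exchanges the eigenspaces of $P_1$. So there are unit vectors $e_\pm$ with $P_1e_\pm=e_\pm$ and $We_\pm=\pm e_\pm$. Take $\theta=(e_++e_-)/\sqrt2$ and $p=W\theta$. Then $a_0=a_1=b_0=b_1=1$, while the other $a_i,b_i$ and all $c_i$ vanish. Hence $Q\ge2$.

*Case $m=4$.* The matrix $P_5:=W$ anticommutes with $P_1,\dots,P_4$, and $P_1\cdots P_5=\mathrm{Id}$. By Fact 3.2 the space is $\mathbb H^{2\times r}$, so $N=8r$. The matrices $P_1,\dots,P_5$ span the traceless Hermitian $2\times2$ matrices, and
$$\theta\theta^*=\tfrac12\sum_{i=0}^5a_iP_i.$$
If $r\ge2$, choose $\theta$ with $\theta\theta^*=\mathrm{Id}/2$ and take $p=W\theta$. Then $a_0=b_0=1$, while $a_1,\dots,a_5$ and $c_0,\dots,c_4$ vanish. Hence $Q\ge1$.

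**The block with $N=8$.** The last case shows that a nonzero space stable under $P_1,\dots,P_4$ has dimension at least $8$. So $m\ge5$ forces $N\ge16$, and only $m=4$, $r=1$ remains.

Here $\theta\theta^*$ is singular, which gives $a_5^2=a_0^2-\sum_{i=1}^4a_i^2$. Where $a_5\ne0$, Lemma 2.3 shows that every law of $(a_1,\dots,a_4)$ is also a law of $(a_1,\dots,a_5)$. The laws are thus those of the quaternionic block with $n=2$ and $r=1$. They are generated by three charges.

The two tests of C.1 now give the theorem. ∎

## D. Proof of Theorem 3.5

Call a coordinate $i$ *polar* if $\zeta_i(s)$ is a polynomial plus a nonzero multiple of $1/(s-c_i)$. Adding a linear function to $\psi_i$ leaves the flow unchanged, so we take $c_i=0$. Then $p_i\ne0$ throughout the domain. Logarithmic coordinates are the polar ones with constant polynomial part:
$$\zeta_i(s)=\tau\theta_i^\circ-\gamma_i/s.$$

### D.1 An independence lemma

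The proof adapts the classical argument for Levi-Civita's functional equation.

**Lemma D.1.** *Let $\zeta_1,\dots,\zeta_D$ be analytic and not polynomial. There is a finite union $\mathcal H$ of linear hyperplanes, including the coordinate hyperplanes, with the following property. Fix $\xi\notin\mathcal H$ and an integer $d_0$. For a dense set of $p$, if*
$$x\mapsto\sum_i(a_i+b_ix)\,\zeta_i(p_i+x\xi_i)$$
*is a polynomial of degree at most $d_0$ near $0$, then $a_i=b_i=0$ for non-polar $i$, and $\xi_ia_i=p_ib_i$ for polar $i$.*

*Proof.* Call $\zeta$ *exceptional* if it is an exponential polynomial divided by a polynomial of degree at most one.

Let $\zeta$ be non-exceptional, and let $\mathcal U$ be a finite-dimensional space of analytic germs at $x=0$. We claim that the set of $p$ for which
$$(a+bx)\,\zeta(p+x)\in\mathcal U\quad\text{for some }(a,b)\ne0 \tag{5}$$
has empty interior.

Membership in $\mathcal U$ is described by linear equations, each involving finitely many Taylor coefficients. It is therefore preserved under differentiation in a parameter. In particular, suppose that the translates $\eta(p+\cdot)$ of an analytic function lie in a finite-dimensional space for all $p$ in an interval. Then so do their derivatives in $p$. Hence $\eta$ solves a linear differential equation with constant coefficients, and it is an exponential polynomial.

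Now suppose that (5) holds on an interval. By this observation, after shrinking the interval, one of the equations of $\mathcal U$ is satisfied by none of the $\zeta(p+\cdot)$. We can then take $b=1$, and that equation determines $a=a(p)$ analytically. Applying $\partial_p-\partial_x$ to (5) gives
$$(a'(p)-1)\,\zeta(p+\cdot)\in\mathcal U+\partial_x\mathcal U.$$
If $a'\not\equiv1$, the observation makes $\zeta$ an exponential polynomial. If $a(p)=p-c$, it makes $(s-c)\zeta(s)$ an exponential polynomial. Both are contradictions, which proves the claim. Rescaling $x$ gives the same claim for $\zeta(p+x\xi)$ with $\xi\ne0$.

Choose $\mathcal H$ so that, for $\xi\notin\mathcal H$, all $\xi_i$ are nonzero and $\lambda\xi_i\ne\lambda'\xi_j$ whenever $i\ne j$ are exceptional and $\lambda,\lambda'$ are nonzero exponents of $\zeta_i,\zeta_j$.

Choose the exceptional coordinates of $p$ first, so that the numbers $p_i/\xi_i$ are distinct for polar $i$. Then choose the other coordinates one at a time using the claim. At each stage, $\mathcal U$ is spanned by the polynomials of degree at most $d_0$ and by the functions $\zeta_j(p_j+x\xi_j)$ and $x\zeta_j(p_j+x\xi_j)$ already fixed. This produces a dense set of $p$.

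Consider a relation as in the statement. The last non-exceptional index with $(a_i,b_i)\ne0$ would contradict the choice of $p_i$, so there is none. Distinct exponentials are linearly independent over the rational functions. This removes every index for which $\zeta_i$ has a nonzero exponent. Only polar indices remain. Their poles $x=-p_i/\xi_i$ are distinct, so each residue vanishes, which says $\xi_ia_i=p_ib_i$. ∎

### D.2 Proof of the theorem

In the variables $(t,\theta,p)$, formula (2) reads
$$N_\kappa=e^{\tau t}\sum_i\kappa_i\big(\gamma_i+\tau p_i(\theta_i-\theta_i^\circ)\big).$$
Direct differentiation shows that these are Noether laws. They are independent as $\kappa$ runs over a basis of $\mathcal K$, since $p_i\ne0$ on logarithmic coordinates.

Let $h$ be any law, and put $\delta F=\{F,h\}$. This is a derivation with continuous coefficients $\delta\theta=\partial_ph$ and $\delta p=-\partial_\theta h$. Its kernel is $\mathcal P$.

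Since there is no unused direction, some linear combination $f$ of the $\phi_j$ has a gradient $\xi=\nabla f$ that is not confined to any one hyperplane of $\mathcal H$. By analyticity, $\xi(\theta)\notin\mathcal H$ on a dense open set. Steps 1 to 3 take place over this set.

**Step 1: separating the coordinates.** The operator $\{f,\cdot\}=\xi\cdot\partial_p$ preserves $\mathcal P$. Applying it repeatedly to $\mathcal Df$ gives
$$\sum_i\zeta_i^{(k-1)}(p_i)\,\xi_i^k\in\mathcal P\qquad(k\ge2).$$
The image of this function under $\delta$ is the $k$-th derivative at $x=0$ of
$$\sum_i(\delta p_i+x\,\delta\xi_i)\,\zeta_i(p_i+x\xi_i). \tag{6}$$
So (6) is affine in $x$. Lemma D.1 applies on a dense set of states, and its conclusions extend by continuity.

Put $\nu_i=\xi_i$ for polar $i$ and $\nu_i=1$ otherwise, and let $\sigma_i=\delta\nu_i/\nu_i$. The conclusions become
$$\delta p_i=\sigma_ip_i,\qquad\delta\xi_i=\sigma_i\xi_i,\qquad p_i/\nu_i\in\mathcal P. \tag{7}$$

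**Step 2: second derivatives.** We show that
$$\frac{\partial_i\nu_j}{\nu_i\nu_j}\in\mathcal P\quad\text{for all }i,j. \tag{8}$$
This is trivial unless $j$ is polar. In that case, put $w_i=\partial_i\nu_j/\nu_j$. By (7),
$$-\mathcal D\log|p_j/\nu_j|=\sum_iw_i\big(\zeta_i(p_i)-\tau\theta_i\big)\in\mathcal P.$$
Apply all positive powers of $\xi\cdot\partial_p$, and then $\delta$. With $s_i=p_i+x\xi_i$, we have $\delta s_i=\sigma_is_i$, and we find that
$$\sum_i\big(\delta w_i\,\zeta_i(s_i)+\sigma_iw_i\,s_i\zeta_i'(s_i)\big)$$
does not depend on $x$.

For non-polar $i$ we have $\sigma_i=0$. For polar $i$, the function $s\zeta_i'(s)+\zeta_i(s)$ is a polynomial. Hence $\sum_i(\delta w_i-\sigma_iw_i)\zeta_i(s_i)$ is a polynomial in $x$ of bounded degree. Lemma D.1 with all $b_i=0$, followed by continuity, gives $\delta w_i=\sigma_iw_i$. This is (8).

**Step 3: constructing a symmetry.** As in Cartan's equivalence method, we now differentiate repeatedly along the frame $\partial_i/\nu_i$. For a component $g$ of $\phi$ and a multi-index $\alpha$, let $g_\alpha=\partial^\alpha g/\nu^\alpha$. Then
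$$g_{\alpha+e_i}=\{g_\alpha,p_i/\nu_i\}+g_\alpha\sum_j\alpha_j\frac{\partial_i\nu_j}{\nu_i\nu_j}.$$
By (7), (8) and induction, every $g_\alpha$ lies in $\mathcal P$. Equivalently,
$$\delta\theta\cdot\nabla\partial^\alpha g=\langle\alpha,\sigma\rangle\,\partial^\alpha g. \tag{9}$$

Fix a state, freeze $\delta\theta$ and $\sigma$ at their values there, and define the affine vector field
$$\Delta(\theta')=\delta\theta-\sigma\odot(\theta'-\theta),$$
where $\odot$ is the entrywise product. Equation (9) says that all derivatives of $\Delta\cdot\nabla g$ vanish at $\theta$. By analyticity, $\Delta$ annihilates $\phi$ on all of $\Theta$.

Let $\mathfrak a$ be the space of fields $\Delta(\theta)=\kappa\odot\theta+b$ that annihilate $\phi$ and have $\kappa$ supported on the polar coordinates. Put $J_\Delta=\langle p,\Delta(\theta)\rangle$. By (7), the differential of $h$ in $(\theta,p)$ at our fixed state equals $\mathrm dJ_\Delta$, for the field $\Delta\in\mathfrak a$ just constructed.

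**Step 4: compatibility with the potential.** The map $\Delta\mapsto\kappa$ is injective on $\mathfrak a$, because there is no unused direction. Since $p_i\ne0$ for polar $i$, the map $\theta\mapsto J(\theta,p)\in\mathfrak a^*$ is a submersion at every state. By continuity, the differential of $h$ in $(\theta,p)$ lies in the span of the $\mathrm dJ_\Delta$ everywhere. Near any state, $(t,J,p)$ is therefore part of a coordinate system, and $h=H(t,J)$.

Write $\partial_JH(t,J)\in\mathfrak a$ as $\Delta=\kappa\odot\theta+b$. The equation $\chi_0h=0$ becomes
$$\partial_tH-\tau J_\Delta+\sum_ip_i\big(\kappa_i\zeta_i(p_i)+\tau b_i\big)=0.$$
Keep $(t,J)$ fixed and vary $p$. Each term of the sum must be constant. If $\kappa_i=0$, this gives $b_i=0$. If $\kappa_i\ne0$, it shows that $i$ is logarithmic and $b_i=-\kappa_i\theta_i^\circ$.

Thus $\partial_JH$ always lies in the subspace of $\mathfrak a$ corresponding to $\mathcal K$. So $h$ is locally a function of $t$ and the $N_\kappa$. Finally, $\chi_0h=0$ removes the dependence on $t$. ∎

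## E. Proofs for Section 4

**Corollaries 4.1 and 4.2.** Consider a connected graph on $n\ge3$ vertices. The matrices $H_{ij}(a)$, for edges $ij$ and $a\in\mathbb K$, generate all Hermitian matrices as a Jordan algebra. Indeed, $H_{ij}(1)^2=E_{ii}+E_{jj}$, and the product of two such projectors for adjacent edges isolates their common vertex. Connectedness then gives every $E_{ii}$. Products along paths give every $H_{ij}(a)$.

For Corollary 4.1, this yields one real block. When $n=2$, the variables $U\pm V$ give two real blocks $\mathbb R^{1\times r}$, each contributing $2r-3$ laws.

For Corollary 4.2, Parseval's identity splits the parameter space orthogonally by frequency, up to a constant scale in each summand. By the preceding argument, each $0<\omega<L/2$ gives a complex block. The frequencies $0$ and, for even $L$, $L/2$ give real blocks. Theorem 3.3 applies.

For the last claim, a trajectory in one block solves $\dot Y=X(t)Y$ with $X(t)\in\mathfrak g$. Hence $Y(t)=G(t)Y(0)$, with $G^*\Omega G=\Omega$ and $\det G=1$. If training starts at rest, then $\theta_\omega(t)=A(t)\theta_\omega(0)$, where $A$ is the upper left block of $G$. The lower right block of $G^{-1}=\Omega^{-1}G^*\Omega$ is $A^*$. Jacobi's identity for complementary minors gives $\det A^*=\det A$, so $\det A$ is real. ∎

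**Corollary 4.3.** For a quaternion or octonion $a$, the gradient of $\langle a,uv\rangle$ is $(a\bar v,\bar ua)$. Its squared norm is $|a|^2(|u|^2+|v|^2)$. So the Hessian $S_a$ of $\langle a,\phi\rangle$ satisfies $S_a^2=|a|^2\mathrm{Id}$. We obtain Clifford blocks with $(m,N)=(4,8r)$ and $(8,16r)$, and Theorem 3.3 applies. In the quaternionic case, adjoining $P_5=P_1\cdots P_4$ does not change the charges. By (3), they have rank $16r-28$ for $r\ge4$.

The real Clifford algebra on $8q$ generators is the full algebra of $16^q\times16^q$ matrices, and its generators can be taken symmetric. Let $\phi_i=\langle P_i\theta,\theta\rangle$. Each $P_i$ exchanges the two eigenspaces of the symmetric involution $P_1\cdots P_{8q}$, so $\phi$ is bilinear. Only scalars commute with all the $P_i$, so there is no nonzero charge. For $q\ge2$ we have $16^q>4(8q+1)$, and Theorem 3.3 gives the count. ∎

**Corollary 4.4.** The product $U_1\cdots U_q$ has no unused direction, since derivatives in different layers have different multidegrees. Theorem 3.5 gives the first claim. For the Burg entropy, a rescaling $(\kappa,\kappa')$ preserves $UV^\top$ exactly when $\kappa_{ij}+\kappa'_{lj}=0$ for all $i,j,l$. This leaves one free parameter for each column $j$. ∎

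**Corollary 4.5.** The components of $\phi$ are square-free monomials, and every parameter occurs in one of them. So there is no unused direction.

Run Step 1 of Appendix D.2. The Euclidean coordinates contribute a polynomial of degree at most two to (6). Lemma D.1, applied to the Shannon coordinates alone, gives $p_i\in\mathcal P$ for each of them. Taking brackets shows that $\mathcal P$ contains all derivatives of $\phi$ in these coordinates.

Each Euclidean parameter $\theta_e$ is such a derivative: differentiate the monomial of a path starting with $\theta_e$ with respect to its other factors. Hence $\theta_e\in\mathcal P$, and $p_e=\mathcal D\theta_e+\tau\theta_e\in\mathcal P$.

Thus $\delta p=0$, and every derivative of $\phi$ lies in $\mathcal P$. As in Step 3, the constant field $\delta\theta$, frozen at any state, annihilates $\phi$. It is therefore zero. So $h$ locally depends only on $t$, and $\chi_0h=0$ makes it locally constant. ∎
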